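\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\thesubsection}{\thesection-\Alph{subsection}}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\calF}{\mathcal F}
\newcommand{\calA}{\mathcal A}
\newcommand{\calB}{\mathcal B}
\newcommand{\calK}{\mathcal K}
\newcommand{\calT}{\mathcal T}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\Aff}{\operatorname{Aff}}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{\bf The Sample Complexity of Optimal Transport Particle Filters}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper asks whether nonlinear filtering escapes the curse of dimensionality when the Brenier maps from the priors to the posteriors lie in a small known class. This is the premise behind the optimal transport particle filter (OTPF). The answer is negative for every algorithm that accesses the dynamics by simulation. We construct models in $\R^n$ whose exact maps lie in a class described by polynomially many bits, and whose regularity constants are polynomial in $n$, for which $2^{n/4}/40$ simulations do not suffice. The cause is a geometric growth of the error in time. With regularity constant $M$ and horizon $t$, one needs $M^{\Omega(t)}$ simulations, up to a ceiling exponential in $n$, and the interacting OTPF succeeds with $M^{O(t)}$. The answer becomes positive if the maps start from a fixed reference distribution. For a class of $e^p$ such maps that represents the posteriors, we give a filter with $N$ particles and error $O(t\sqrt{p/N})$. This bound requires no regularity or stability of the model.
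\end{abstract}

\section{Introduction}
Optimal transport (OT) has become a standard tool for designing nonlinear filters. Importance weights degenerate in high dimensions unless the number of particles is exponential~\cite{bengtsson,rebeschini}. Transport methods dispense with weights and move the particles from the prior to the posterior with a learned map~\cite{spantini,taghvaei}. The hope is that their cost is set by the complexity of this map and not by the dimension.

The starting point of this paper is the optimal transport particle filter (OTPF) of Al-Jarrah, Hosseini and Taghvaei~\cite{otpf}. For a prior $\eta$, let $X\sim\eta$, let $Y$ be its observation, and let $\bar X\sim\eta$ be independent of both. It was shown in~\cite{taghvaei} that minimizing
\begin{equation}\label{eq:J}
J(f,\eta):=\E[f(\bar X;Y)+f^*(X;Y)]
\end{equation}
over functions convex in $x$ yields the Brenier map $\nabla_xf(\cdot;y)$ from the prior to the posterior. Here $f^*$ is the convex conjugate in $x$. At every time step, the OTPF minimizes an empirical version of~\eqref{eq:J} over a class $\calF$. It needs only simulators of the model.

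The question raised in~\cite{otpf} is whether, and when, such a filter avoids the curse of dimensionality. The answer proposed there is a bias-variance trade-off, in which the variance depends on the size of $\calF$ and the bias on how well $\calF$ represents the maps. However, the bias in~\cite{otpf} is evaluated at the priors that the algorithm itself generates, so it is not a property of the filtering problem. We study the most favorable hypothesis on the problem: $\calF$ has at most $e^p$ elements and contains the potentials of the \emph{exact} filter. There are three results.
\begin{enumerate}
\item[(i)] The hypothesis is not sufficient, for any algorithm. There are models in $\R^n$, with $p$ and a regularity constant $M$ both polynomial in $n$, in which every simulation-based filter needs $2^{\Omega(n)}$ simulations. More generally, $M^{\Omega(t)}$ simulations are needed at time $t$, until this number becomes exponential in $n$ (Proposition~\ref{prop:lower}). This is the main result.
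\item[(ii)] The interacting OTPF, without resampling, has error at most $4(6M^2)^t\sqrt{tp/N}$ (Proposition~\ref{prop:otpf}). In the range covered by (i), it is therefore minimax optimal up to the constant in the exponent.
\item[(iii)] If $\calF$ instead contains the maps from a \emph{fixed reference} to the posteriors, then a different filter has error at most $10t\sqrt{p/N}$, with no other condition on the model. Under a minorization condition its error is bounded uniformly in time (Proposition~\ref{prop:ref}).
\end{enumerate}
Thus the choice of the source distribution of the transport separates exponential from polynomial sample complexity.

The closest analyses are the following. Rates for estimating one OT map are given in~\cite{hutter,divol}, and one conditioning step is treated in~\cite{brenier}. The paper~\cite{triangular} proves rates for conditional maps and for an idealized filter with independent particles, up to a bias term. Convergence of interacting transport filters to their mean-field limits on a fixed horizon is proved in~\cite{jorgensen}, and~\cite{delmoral} bounds the error of a filter by the local errors made along its own trajectory. These results do not decide whether representability of the exact filter is enough. The classical lower bounds~\cite{bengtsson} concern importance weights only.

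Result (i) is analogous to the lower bounds under realizability in reinforcement learning~\cite{weisz,wang}, although the construction is different. Its proof uses the identical-until-failure coupling familiar from cryptography~\cite{bellare}. Result (iii) draws on four earlier ideas: the analysis of projected filters through a divergence that the exact update does not increase~\cite{boyen}; the submartingale property of fidelity~\cite{rouchon}; improper density estimators that move no farther from any candidate~\cite{bousquet}; and the Soft-Bayes weight update~\cite{orseau}. The new ingredient is Lemma~\ref{lem:agg}, which estimates a conditional distribution with leading constant arbitrarily close to one, even though the observations have different laws in training and in use.

Section~\ref{sec:problem} sets up the problem and Section~\ref{sec:filters} defines the two filters. Section~\ref{sec:error} contains the upper bounds and Section~\ref{sec:hard} the lower bound.

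\section{Problem Formulation}\label{sec:problem}
\subsection{Filtering problem}
The state $X_t\in\R^n$ and the observation $Y_t\in\R^m$ follow
\[
X_0\sim\pi_0,\qquad X_t\sim a(\cdot|X_{t-1}),\qquad Y_t\sim h(\cdot|X_t).
\]
The kernels are realized by measurable maps, $X_t=\bar a(X_{t-1},V_t)$ and $Y_t=\bar h(X_t,W_t)$, with independent noises. Densities are not required. Let $\calA\pi:=\int a(\cdot|x)\pi(dx)$. We write $\eta\otimes h$ for the law of $(X,Y)$ when $X\sim\eta$ and $Y\sim h(\cdot|X)$, and $\calB_y\eta$ for the conditional law of $X$ given $Y=y$. The prior $\eta_t$ and the posterior $\pi_t=\mathbb P(X_t\in\cdot\,|Y_{1:t})$ satisfy
\[
\eta_t=\calA\pi_{t-1},\qquad \pi_t=\calB_{Y_t}\eta_t .
\]
The composition of these updates from time $s$ to time $t$ is denoted by $\calT_{t,s}$.

\subsection{Metrics}
Write $\mu g:=\int g\,d\mu$. As in~\cite{otpf}, errors between random probability measures are measured by
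\[
d(\mu,\nu):=\sup_{g\in\mathcal G}\sqrt{\E|\mu g-\nu g|^2},
\]
where $\mathcal G$ is the set of $1$-Lipschitz functions bounded by one. We also use
\[
\Aff(\mu,\nu):=\int\sqrt{d\mu\,d\nu},\qquad H:=\sqrt{2-2\Aff},\qquad \Delta:=\sqrt{1-\Aff^2}.
\]
The Hellinger distance $H$ is the $L^2$ distance between the square roots of the densities, and $\Delta$ is the sine of the angle between them. The following facts are standard. Both are metrics, neither increases under a Markov kernel, and both are unchanged when $(\mu,\nu)$ is replaced by $(\mu\otimes h,\nu\otimes h)$. The affinity is jointly concave, and $H^2$ is subadditive over products. Finally, $|\mu g-\nu g|\le2\Delta(\mu,\nu)\le2H(\mu,\nu)$ when $|g|\le1$.

\begin{lemma}\label{lem:hell}
If $|D|\le M$, then
\[
\|D\|_{L^2(\nu)}\le\|D\|_{L^2(\mu)}+MH(\mu,\nu),\qquad
|\mu D-\nu D|\le H(\mu,\nu)\big(\|D\|_{L^2(\mu)}+\|D\|_{L^2(\nu)}\big).
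\]
\end{lemma}
\begin{proof}
Apply the triangle inequality to $D\sqrt\nu=D\sqrt\mu+D(\sqrt\nu-\sqrt\mu)$, and the Cauchy--Schwarz inequality to $D(\sqrt\mu+\sqrt\nu)(\sqrt\mu-\sqrt\nu)$.
\end{proof}

\subsection{Simulation and representability}
Throughout, $\calF$ is a finite set of measurable functions $f(x;y)$, convex and differentiable in $x$, and $\log|\calF|\le p$ with $p\ge1$. An example is a network architecture whose weights are stored in $p$ bits.

\begin{definition}[Simulation-based filter]\label{def:sim}
A simulation-based filter is a randomized algorithm that is given $\calF$, $\pi_0$ and $Y_{1:t}$, and returns a probability measure $\hat\pi_t$. It accesses the model through calls. A call at $x\in\R^n$ returns a fresh sample from $a(\cdot|x)$ or from $h(\cdot|x)$. The points $x$ are arbitrary and may be chosen adaptively. Computation is unlimited.
\end{definition}

This covers the OTPF, the ensemble Kalman filter, and any other method that propagates particles with a simulator and then moves, reweights or discards them.

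\begin{definition}[Representable filter]\label{def:rep}
The filter is representable in $\calF$ if for every $t$ there is $\bar f_t\in\calF$, a measurable function of $Y_{1:t-1}$, such that $\nabla_x\bar f_t(\cdot;Y_t)\#\eta_t=\pi_t$ almost surely.
\end{definition}

Let $R_\eta$ be the law of the triple $(\bar X,X,Y)$ in~\eqref{eq:J}, and let $L_f(\bar x,x,y):=f(\bar x;y)+f^*(x;y)$, so that $J(f,\eta)=R_\eta L_f$.

\begin{definition}[Regularity]\label{def:reg}
A representable filter is $M$-regular, where $M\ge1$, if the following hold.
\begin{enumerate}
\item $H(a(\cdot|x),a(\cdot|x'))\le M\|x-x'\|$ for all $x,x'$.
\item For all $f\in\calF$ and all $y$, the map $\nabla_xf(\cdot;y)$ is $M$-Lipschitz. Moreover $|f|,|f^*|\le M/4$ on $\mathbb X\times\mathbb Y$, where $\mathbb X$ carries every $a(\cdot|x)$ and $\mathbb Y$ carries $h(\cdot|x)$ for every $x\in\mathbb X$.
\item Almost surely, $R_{\eta_t}(L_f-L_{\bar f_t})^2\le M\,R_{\eta_t}(L_f-L_{\bar f_t})$ for all $t$ and $f\in\calF$.
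\end{enumerate}
\end{definition}

\begin{remark}
The first condition holds for a Lipschitz drift with additive noise of finite Fisher information. The second is the smoothness assumption of~\cite{otpf}, on a bounded domain. The third is the usual variance condition for fast rates, which in~\cite{hutter,divol} comes from a Poincar\'e inequality. None of the conditions refers to the output of an algorithm.
\end{remark}

\section{Optimal Transport Particle Filters}\label{sec:filters}
\subsection{The interacting particle system}
Let $N$ be even, divide the indices into fixed pairs $\{i,i'\}$, and draw $X^i_0$ independently from $\pi_0$. With independent copies $V_t^i,W_t^i$ of the noises, the OTPF is
\begin{equation}\label{eq:otpf}
\begin{aligned}
X^i_{t|t-1}&=\bar a(X^i_{t-1},V^i_t),\qquad Y^i_t=\bar h(X^i_{t|t-1},W^i_t),\\
\hat f_t&\in\argmin_{f\in\calF}\frac1N\sum_{i=1}^NL_f(X^{i'}_{t|t-1},X^i_{t|t-1},Y^i_t),\\
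X^i_t&=\nabla_x\hat f_t(X^i_{t|t-1};Y_t).
\end{aligned}
\end{equation}
Ties are broken by a fixed ordering of $\calF$, and the output is $\pi_t^N:=\frac1N\sum_i\delta_{X_t^i}$. This is the interacting system of~\cite{otpf}, with the pairing used to sample the independent coupling.

\subsection{A filter with a fixed reference}
Fix a distribution $\gamma$, for example a standard Gaussian, and let $q_f(\cdot|y):=\nabla_xf(\cdot;y)\#\gamma$. The second filter combines these candidate posteriors through the square roots of their densities.

Let $\bar q(\cdot|y)$ be the average of the $q_f(\cdot|y)$, and let $s_f(\cdot;y):=(dq_f/d\bar q)^{1/2}$. Choose jointly measurable versions that do not all vanish at any point. For each $y$ the $s_f$ are nonnegative unit vectors of $L^2(\bar q(\cdot|y))$. Given a probability vector $\omega$ on $\calF$ with positive entries, consider
\[
u\mapsto\sum_f\omega_f\log\langle s_f,u\rangle-\tfrac12\|u\|^2
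\]
on the part of $\operatorname{span}\{s_f\}$ where all the inner products are positive. This set is convex and contains $\sum_fs_f$. The function is strictly concave and tends to $-\infty$ at the boundary and at infinity. It therefore has a unique maximizer, which satisfies
\begin{equation}\label{eq:u}
u=\sum_f\frac{\omega_f}{\kappa_f}s_f,\qquad \kappa_f:=\langle s_f,u\rangle>0.
\end{equation}
We use~\eqref{eq:u} to define $u>0$ pointwise. Taking the inner product with $u$ gives $\|u\|=1$. Hence $q_\omega:=u^2\bar q$ is a probability measure for each $y$, and $\Aff(q_f,q_\omega)=\kappa_f$. The functions $g_f^\omega:=s_f/(\kappa_fu)$ satisfy
\begin{equation}\label{eq:g}
\sum_f\omega_f\,g_f^\omega(x,y)=1\quad\text{for all }x,y,\qquad
\int\frac{q_f(dx|y)}{g_f^\omega(x,y)}=\Aff^2\big(q_f(\cdot|y),q_\omega(\cdot|y)\big).
\end{equation}

The filter has a step size $\alpha\in(0,1)$ and starts from $\hat\pi_0=\pi_0$. At time $t$ it simulates $N$ independent pairs $(X^i,Y^i)$ from $(\calA\hat\pi_{t-1})\otimes h$. Starting from the uniform vector $\omega^1$, it sets
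\begin{equation}\label{eq:ref}
\omega^{i+1}_f=\omega^i_f\big(1-\alpha+\alpha\,g_f^{\omega^i}(X^i,Y^i)\big),\qquad
\hat\pi_t=q_{\omega^I}(\cdot|Y_t),
\end{equation}
where $I$ is independent and uniform on $\{1,\dots,N\}$. By~\eqref{eq:g}, every $\omega^i$ is a probability vector with positive entries.

\section{Error Analysis}\label{sec:error}
\subsection{The interacting-particle-system analysis}
\begin{proposition}\label{prop:otpf}
Consider the OTPF~\eqref{eq:otpf}. Assume
\begin{enumerate}
\item The exact filter is representable in $\calF$.
\item It is $M$-regular.
\end{enumerate}
Then, for all $t\ge1$,
\[
d(\pi_t^N,\pi_t)\le4\,(6M^2)^t\sqrt{tp/N}.
\]
\end{proposition}

\begin{remark}
On a fixed horizon this is the Monte Carlo rate, with no bias term and a constant polynomial in $M$ and $p$. The geometric factor appears because each map is learned from an inexact prior. Section~\ref{sec:hard} shows that no algorithm can avoid such a factor.
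\end{remark}

\begin{proof}
Put $\vartheta:=\sqrt{tp/N}$. The noises of the algorithm are independent of the true observations, so we may condition on the latter.

\emph{Step 1: removing the interaction.} For $s\le t$ and a deterministic sequence $\mathbf f\in\calF^{s-1}$, run~\eqref{eq:otpf} with $\mathbf f$ in place of $\hat f_{1:s-1}$ and with the same noises. The resulting pairs $(X^i_{s|s-1},Y_s^i)$ are i.i.d.; denote their law by $\eta_s^{\mathbf f}\otimes h$. The actual particles are those obtained for $\mathbf f=\hat f_{1:s-1}$. Let $\tilde\eta_s$ be $\eta^{\mathbf f}_s$ evaluated at this random sequence.

Let $D_f:=L_f-L_{\bar f_s}$, so that $|D_f|\le M$, and let $\hat D_f^{\mathbf f}$ be its empirical mean in the system driven by $\mathbf f$. Grouped by pairs, this is a mean of $N/2$ i.i.d.\ variables bounded by $M$, with second moment at most $R_{\eta_s^{\mathbf f}}D_f^2$. Let $Z_s$ be the smallest $z\ge0$ such that
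\begin{equation}\label{eq:bern}
R_{\eta_s^{\mathbf f}}D_f\le\hat D_f^{\mathbf f}+\sqrt{2z\,R_{\eta_s^{\mathbf f}}D_f^2}+Mz\qquad\text{for all }(\mathbf f,f)\in\calF^s.
\end{equation}
Bernstein's inequality and a union bound give $\mathbb P(Z_s>z)\le e^{sp-Nz/2}$. Hence $\E Z_s\le2(sp+1)/N\le4\vartheta^2$.

\emph{Step 2: the gap at the exact prior.} Let $D:=D_{\hat f_s}$, $\Gamma:=R_{\eta_s}D$ and $\chi:=H(R_{\eta_s},R_{\tilde\eta_s})\le\sqrt2H(\eta_s,\tilde\eta_s)$. The empirical mean of $D$ is nonpositive because $\bar f_s\in\calF$. Also $\|D\|_{L^2(R_{\eta_s})}\le\sqrt{M\Gamma}$ by regularity. Lemma~\ref{lem:hell} and~\eqref{eq:bern} give
\begin{align*}
\Gamma&\le\chi\big(2\sqrt{M\Gamma}+M\chi\big)+\sqrt{2Z_s}\big(\sqrt{M\Gamma}+M\chi\big)+MZ_s\\
&\le2\sqrt{M\Gamma}\,(\chi+\sqrt{Z_s})+M(\chi+\sqrt{Z_s})^2 .
\end{align*}
Thus $\sqrt\Gamma\le(1+\sqrt2)\sqrt M(\chi+\sqrt{Z_s})$. Define $\hat T_s:=\nabla_x\hat f_s(\cdot;Y_s)$, $\bar T_s:=\nabla_x\bar f_s(\cdot;Y_s)$ and
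\[
e_s^2:=\E H^2(\tilde\eta_s,\eta_s),\qquad r_s^2:=\E\|\hat T_s-\bar T_s\|^2_{L^2(\eta_s)}.
\]
Given $Y_{1:s-1}$ and the noises of the algorithm, $\hat f_s$ is fixed and $Y_s$ has the law of $Y$ under $R_{\eta_s}$. Lemma~\ref{lem:gap} below therefore gives $r_s^2\le2M\,\E\Gamma$, and so
\begin{equation}\label{eq:r}
r_s\le5Me_s+7M\vartheta .
\end{equation}

\emph{Step 3: the recursion.} We have $\tilde\eta_{s+1}=\calA(\hat T_s\#\tilde\eta_s)$ and $\eta_{s+1}=\calA(\bar T_s\#\eta_s)$. Compare both with $\calA(\hat T_s\#\eta_s)$. The first distance is at most $H(\tilde\eta_s,\eta_s)$. By joint convexity of $H^2$, the second is at most $M\|\hat T_s-\bar T_s\|_{L^2(\eta_s)}$. Hence
\[
e_{s+1}\le e_s+Mr_s\le6M^2e_s+7M^2\vartheta .
\]
Since $e_1=0$, it follows that $e_t\le\frac75(6M^2)^{t-1}\vartheta$.

Finally, for $g\in\mathcal G$,
\[
|\pi_t^Ng-\pi_tg|\le|\pi_t^Ng-(\hat T_t\#\tilde\eta_t)g|+2H(\tilde\eta_t,\eta_t)+\|\hat T_t-\bar T_t\|_{L^2(\eta_t)}.
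\]
By Hoeffding's inequality and a union bound over $\calF^t$, the first term has second moment at most $2(tp+\log2+1)/N\le9\vartheta^2$. Therefore $d(\pi_t^N,\pi_t)\le3\vartheta+2e_t+r_t$. By~\eqref{eq:r}, this is at most $20M(6M^2)^{t-1}\vartheta\le4(6M^2)^t\vartheta$.
\end{proof}

The next lemma is \cite[Lemma 2]{otpf}, which extends \cite[Prop.~10]{hutter}.

\begin{lemma}\label{lem:gap}
Suppose that $\nabla_x\bar f(\cdot;y)\#\eta=\calB_y\eta$ for almost every $y$, that $\nabla_xf(\cdot;y)$ is $\beta$-Lipschitz, and that the terms of $J(f,\eta)$ and $J(\bar f,\eta)$ are integrable. Then
\[
\E\|\nabla_xf(\bar X;Y)-\nabla_x\bar f(\bar X;Y)\|^2\le2\beta\,\big(J(f,\eta)-J(\bar f,\eta)\big).
\]
\end{lemma}
\begin{proof}
Smoothness gives $f(\bar x;y)+f^*(x;y)-\bar x^\top x\ge\|x-\nabla_xf(\bar x;y)\|^2/(2\beta)$. At $x=\nabla_x\bar f(\bar x;y)$ we have $\bar x^\top x=\bar f(\bar x;y)+\bar f^*(x;y)$. Take expectations, using that $(\nabla_x\bar f(\bar X;Y),Y)$ has the law of $(X,Y)$.
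\end{proof}

\subsection{The fixed-reference analysis}
\begin{proposition}\label{prop:ref}
Consider the filter~\eqref{eq:ref} for arbitrary kernels $a$ and $h$. Assume that $\E\epsilon_s\le\epsilon$ for all $s$, where
\[
\epsilon_s:=\min_{f\in\calF}\E\big[\Delta^2\big(\pi_s,q_f(\cdot|Y_s)\big)\,\big|\,Y_{1:s-1}\big].
\]
Then the following hold.
\begin{enumerate}
\item With $\alpha=1/(t+1)$,
\[
d(\hat\pi_t,\pi_t)\le10\,t\,\big(\sqrt\epsilon+\sqrt{p/N}\big).
\]
\item If $a(\cdot|x)\ge\lambda\rho$ for all $x$, with $\lambda>0$ and $\rho$ a probability measure, then with $\alpha=\lambda^2/2$,
\[
\sup_t d(\hat\pi_t,\pi_t)\le24\,\lambda^{-2}\big(\sqrt\epsilon+\sqrt{p/N}\big).
\]
\end{enumerate}
\end{proposition}

\begin{remark}\label{rem:known}
This is a bias-variance bound in which the bias depends only on the exact filter. The proof applies to any family of at most $e^p$ known kernels $q_f(\cdot|y)$, and the family may depend on $s$ and $Y_{1:s-1}$. In particular, suppose that the filter is representable in the sense of Definition~\ref{def:rep} and that the kernel $a$ is \emph{known}, with only $h$ simulated. Alternating $\calA$ with maps from $\calF$ produces at most $e^{tp}$ candidates at each time $s\le t$, and one of them is exact. The error is then at most $10t^{3/2}\sqrt{p/N}$.
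\end{remark}

\begin{proof}
Let $e_s^2:=\E\Delta^2(\hat\pi_s,\pi_s)$, so that $e_0=0$ and $d(\hat\pi_s,\pi_s)\le2e_s$. Let $\theta\le1$ be such that $\Delta(\calA\mu,\calA\mu')\le\theta\Delta(\mu,\mu')$ for all $\mu,\mu'$.

Condition on $Y_{1:s-1}$ and on the randomness used before time $s$. Let $P$ be the conditional law of $Y_s$, let $f$ attain $\epsilon_s$, and put
\[
\mu(dx,dy):=q_f(dx|y)P(dy),\qquad \nu:=(\calA\hat\pi_{s-1})\otimes h .
\]
The measures $\mu$ and $\eta_s\otimes h$ have the same marginal $P$. With $A(y):=\Aff(q_f(\cdot|y),\calB_y\eta_s)$, we get
\[
\Delta^2(\mu,\eta_s\otimes h)=1-(PA)^2\le2P(1-A)\le2\epsilon_s .
\]
Hence $\Delta(\mu,\nu)\le\sqrt{2\epsilon_s}+\theta\Delta(\hat\pi_{s-1},\pi_{s-1})$. Apply Lemma~\ref{lem:agg} below, the triangle inequality through $q_f(\cdot|Y_s)$, and Minkowski's inequality. The result is
\begin{equation}\label{eq:rec}
e_s\le\sqrt\epsilon+\frac1{\sqrt{1-\alpha}}\Big[\big(\theta e_{s-1}+\sqrt{2\epsilon}\big)^2+\frac p{\alpha N}\Big]^{1/2}.
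\end{equation}
We solve this recursion with the inequality $\sqrt{(x+y)^2+z^2}\le x+\sqrt{y^2+z^2}$, valid for $x\ge0$.

For the first claim take $\theta=1$. Induction gives
\[
e_s\le(1-\alpha)^{-s/2}\Big(3s\sqrt\epsilon+\sqrt{sp/(\alpha N)}\Big).
\]
For $\alpha=1/(t+1)$ we have $(1-\alpha)^{-t/2}\le\exp(1/2)<5/3$ and $t/\alpha\le2t^2$. The claim follows.

For the second claim, write $a=\lambda\rho+(1-\lambda)a'$ with $a'$ a Markov kernel. If $\Aff(\mu,\mu')=A$, concavity gives $\Aff(\calA\mu,\calA\mu')\ge\lambda+(1-\lambda)A$. The square of the right-hand side is at least $\lambda^2+(1-\lambda^2)A^2$. We may therefore take $\theta=\sqrt{1-\lambda^2}\le1-\alpha$. Since $\alpha\le1/2$, \eqref{eq:rec} implies
\[
e_s\le\sqrt\epsilon+\Big[\big(\sqrt{1-\alpha}\,e_{s-1}+2\sqrt\epsilon\big)^2+\frac{2p}{\alpha N}\Big]^{1/2}.
\]
By induction, $e_s\le\alpha^{-1}\big(6\sqrt\epsilon+\sqrt{2p/N}\big)$ for all $s$.
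\end{proof}

\begin{lemma}\label{lem:agg}
Run the weight update in~\eqref{eq:ref} on $N$ independent samples from an arbitrary law $\nu$. For every $f\in\calF$ and every law $P$ on $\R^m$, with $\mu(dx,dy)=q_f(dx|y)P(dy)$,
\[
(1-\alpha)\,\E\int\Delta^2\big(q_f(\cdot|y),q_{\omega^I}(\cdot|y)\big)P(dy)\le\Delta^2(\mu,\nu)+\frac p{\alpha N}.
\]
\end{lemma}
\begin{proof}
Let $m_i:=1-\alpha+\alpha g_f^{\omega^i}\ge1-\alpha$. Since $\omega_f^1\ge e^{-p}$ and $\omega_f^{N+1}\le1$, we have $\sum_i\log m_i(X^i,Y^i)\le p$. The $i$th sample is independent of $\omega^i$, so $\E\,\nu(\log m_I)\le p/N$. The function $\varphi:=g_f^{\omega^I}/m_I$ satisfies
\[
\varphi=1+\frac{1-\alpha}\alpha\Big(1-\frac1{m_I}\Big)\le1+\frac{1-\alpha}\alpha\log m_I,\qquad
\frac1\varphi=\alpha+\frac{1-\alpha}{g_f^{\omega^I}} .
\]
The first relation gives $\E\,\nu\varphi\le1+p/(\alpha N)$. Let $S$ be the left-hand side of the asserted inequality. The second relation and~\eqref{eq:g} give $\E\,\mu(1/\varphi)=1-S$. Since $\varphi>0$ holds $\mu$-almost everywhere, the Cauchy--Schwarz inequality yields
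\[
1-\Delta^2(\mu,\nu)=\Aff^2(\mu,\nu)\le\E\,\nu\varphi\cdot\E\,\mu(1/\varphi)\le1-S+\frac p{\alpha N}.\qedhere
\]
\end{proof}

\section{A Hard Filtering Example}\label{sec:hard}
In this section $C$ denotes a universal constant.

\begin{proposition}\label{prop:lower}
Let $\ell,k\ge2$ and $\tau\ge1$ be integers with $k^\tau\le2^{\ell/2}$, and let $n=2\ell+2$. There are a class $\calF$ with $\log|\calF|\le C\ell^2\log(k\ell)$ and a finite family of models on $\R^n$ such that
\begin{enumerate}
\item All models have the same $\pi_0$ and the same observation $Y_t=O(X_t)$.
\item In every model the exact filter is representable in $\calF$ and $M$-regular with $M=Ck^8\ell^{14}$. Every $\nabla_xf(\cdot;y)$ is $7$-Lipschitz.
\item In every model, for $t>s\ge1$ and any laws $\mu,\mu'$ concentrated on $O^{-1}(Y_s)$,
\[
\|\calT_{t,s}\mu-\calT_{t,s}\mu'\|_{\rm TV}\le2^{1-(t-s)}\|\mu-\mu'\|_{\rm TV}.
\]
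\end{enumerate}
Nevertheless, for every simulation-based filter that makes at most $k^\tau/20$ calls, even one that knows $O$ and the family, some model of the family has
\[
d(\hat\pi_{\tau+1},\pi_{\tau+1})\ge\tfrac12 .
\]
\end{proposition}

\begin{remark}
For $k=2$ and $\tau=\lfloor\ell/2\rfloor$, the quantities $p$, $M$ and $t=\tau+1$ are polynomial in $n$, and $2^{n/4}/40$ calls do not suffice. For $k\ge\ell$ we have $M\le Ck^{22}$, so $(M/C)^{(t-1)/22}/20$ calls do not suffice. This matches Proposition~\ref{prop:otpf} up to the constant in the exponent. The observation is noiseless only to make the representation exact. Adding noise uniform on $[-\varepsilon,\varepsilon]^n$, with $\varepsilon<1/4$, gives the likelihood and the posterior densities. It leaves the proof of the lower bound unchanged, and the representation then holds up to $\varepsilon\sqrt n$ in Wasserstein distance.
\end{remark}

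The idea is as follows. At time $s$ a fraction $k^{s-\tau}$ of the prior carries a flag. Conditioning a flagged particle on the true observation requires a key, which is the unknown parameter of the Brenier map. The key can be learned from samples of the exact prior. However, all the evidence is carried by descendants of flagged particles that were conditioned correctly one step earlier. An algorithm that has lost the flagged mass at one time thus loses $k$ times as much at the next.

\subsection{The models}
Let $K:=16k\ell$, $\calK:=\{0,\dots,K-1\}^\ell$ and $\calK_+:=\{1,\dots,K-1\}^\ell$. A \emph{key} is a map $v:\calK\to\{0,1\}^\ell$ that is affine over $\mathbb F_2$ in the binary digits of its argument. The logarithm of the number of keys is at most $C\ell^2\log(k\ell)$. The values of a uniformly random key at two distinct points are independent and uniform. All additions below are over the integers. Note that $\calK_+-v(c)\subset\calK$ for all $c$.

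A \emph{node} is a pair $(s,u)$ with $1\le s\le\tau$ and $u\in\calK$. A model is specified by a key $v$ and a \emph{codebook} $c^1,\dots,c^{2^\ell}\in\calK$ at each node, together with a bit $\zeta_c$ for each $c\in\calK$.

At a given node, let $j,j'$ be independent uniform indices, and define
\[
\mu^b:=\text{law of }\big(c^j,\;c^{j'}+b\,v(c^j)\big),\qquad b\in\{0,1\}.
\]
Call the codebook \emph{good} if at most a fraction $1/(2k)$ of its words lie outside $\{1,\dots,K-2\}^\ell$. For a good codebook, define $\nu$ in the same way as $\mu^1$, except that $j'$ is redrawn until $c^{j'}+v(c^j)\in\calK_+$. For each $j$, at least a fraction $1-1/(2k)$ of the indices $j'$ are accepted. Therefore
\begin{equation}\label{eq:split}
\nu':=2k\,\mu^1-(2k-1)\,\nu
\end{equation}
is a probability measure. If the codebook is not good, set $\nu=\nu'=\mu^1$, so that~\eqref{eq:split} still holds. Under each of $\mu^0,\mu^1,\nu,\nu'$, the first component is a uniform draw from the codebook.

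\smallskip\noindent{\bf The discrete dynamics:} A state is a tuple $(s,u,b,c,w)$ with level $s\in\{0,\dots,\tau+1\}$, flag $b\in\{0,1\}$, $u,c\in\calK$ and $w\in\{0,\dots,K\}^\ell$. It is \emph{valid} if $1\le s\le\tau$, $b=1$, and $(c,w)$ lies in the support of $\mu^1$ at node $(s,u)$. Put $\delta_s:=k^{s-\tau}$. For $0\le s<\tau$, there are two rules for entering a node of level $s+1$, each using the laws of that node.
\begin{itemize}
\item[(R1)] Set $b=1$ and draw $(c,w)\sim\nu'$.
\item[(R2)] With probability $(\delta_{s+1}-\delta_s/2)/(1-\delta_s/2)$, set $b=1$ and draw $(c,w)\sim\nu$. Otherwise set $b=0$ and draw $(c,w)\sim\mu^0$.
\end{itemize}
The successor of $(s,u,b,c,w)$ is as follows.
\begin{itemize}
\item If $s=0$, enter node $(1,0)$, by (R1) with probability $\delta_0/2$ and by (R2) otherwise.
\item If $1\le s<\tau$, enter node $(s+1,c)$. A valid state uses each rule with probability $1/2$. Any other state uses (R2).
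\item If $s=\tau$, go to $(\tau+1,0,\zeta_c,0,0)$ if the state is valid, and to $(\tau+1,0,0,0,0)$ otherwise.
\item If $s=\tau+1$, go to the zero tuple.
\end{itemize}

\noindent{\bf The embedding in $\R^n$:} Let $G:=8\ell(K+1)^2$, and write points of $\R^n$ as $(s,u,r,z)\in\R\times\R^\ell\times\R\times\R^\ell$. A tuple is stored as the lattice point
\[
\big(s,\;u,\;Gb,\;(K+1)c+w\big).
\]
Conversely, a lattice point is read as a tuple by setting $b=\mathbf 1\{r=G\}$ and taking $c,w$ to be the quotient and remainder of $z$ on division by $K+1$. If $s$, $u$ or $c$ is out of range, the successor is the origin. Let $S(\cdot,V)$ be the resulting random successor map on $\mathbb Z^n$. It takes values in $[0,G]^n$.

Let $[x]$ be the lattice point nearest to $x$, with a fixed rule for ties. Let $\xi$ have independent coordinates with density $4\cos^2(2\pi\,\cdot)$ on $[-\frac14,\frac14]$. We take $\pi_0$ to be the law of $\xi$, and
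\[
\bar a(x,(V,\xi)):=\min\{1,\,2-4\|x-[x]\|_\infty\}\;S([x],V)+\xi .
\]
Thus $X_t$ is the discrete chain plus a fresh copy of $\xi$. The observation erases the flag and the remainder:
\[
O(x):=x-(0,0,r,w),
\]
where $r$ and $w$ are read from $[x]$. It reveals $(s,u,c)$ and $\xi$. This gives property 1.

\smallskip\noindent{\bf The potentials:} Let $\varrho(x):=\min\{1,\max\{0,2x\}\}$. Let $\Phi,\Psi\ge0$ be the convex functions on $\R$ that vanish at $0$ and satisfy
\[
\Phi'(x)=\sum_{j=1}^{K-1}\varrho\big(x-j(K+1)+\tfrac34\big),\qquad \Psi'(x)=\varrho\big(x/G^2-\tfrac14\big).
\]
Let $c_y$ be the quotient read from $[y]$, with the convention $v(c_y)=0$ if $c_y\notin\calK$. Let $\mathbb X:=[-2G,2G]^n$. The class $\calF$ has one element for each key:
\[
f_v(x;y):=x^\top y+\sum_{i=1}^\ell\Phi(z_i)+\Psi\big(Gr+z^\top v(c_y)\big)+\tfrac12\operatorname{dist}(x,\mathbb X)^2 .
\]
It is convex in $x$, and its gradient is Lipschitz with constant at most $2+2(G^2+\ell)/G^2+1\le7$.

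Suppose $x$ is within $1/4$, in each coordinate, of a stored tuple $(s,u,b,c,w)$. Then $\Phi'(z_i)=c_i$. The argument of $\Psi$ is within $G/4+G/8\le G^2/4$ of $G^2b$, so $\Psi'=b$ there, and $\Psi=0$ if $b=0$. Hence
\begin{equation}\label{eq:grad}
\nabla_xf_v(x;y)=y+\big(0,\;0,\;Gb,\;c+b\,v(c_y)\big).
\end{equation}

\subsection{The exact filter}
\begin{proof}[Proof of properties 2 and 3]
\emph{Representability.} The level at time $t$ is $t$ modulo $\tau+2$. We claim that at a level $1\le s\le\tau$, given the past observations, the node is known, the flag is Bernoulli$(\delta_s)$, and $(c,w)\sim\mu^b$ given the flag.

Suppose this holds at level $s$. Then $c$ is independent of the flag. So, given the new observation $y$ as well, the flag is still Bernoulli$(\delta_s)$, every flagged state is valid, and
\[
X=y+\big(0,0,Gb,c^{j'}+b\,v(c_y)\big)
\]
with $j'$ uniform and independent of $b$. By~\eqref{eq:grad}, this is the push-forward of the prior under $\nabla_xf_v(\cdot;y)$, where $v$ is the key of the node.

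If $s<\tau$, the next node is then entered by (R1) with probability $\delta_s/2$. For $s=0$ the same is true by definition. By~\eqref{eq:split}, the flagged part of the next prior is
\[
\frac{\delta_s}2\,\nu'+\Big(\delta_{s+1}-\frac{\delta_s}2\Big)\nu=\delta_{s+1}\,\mu^1 .
\]
This proves the claim by induction. Since $\delta_\tau=1$, the tuples at levels $\tau+1$ and $0$ are determined by the past observations. They have $c=w=0$, so the zero key represents these updates. In particular, under $\pi_{\tau+1}$ the flag equals $\zeta_c$, where $c$ is the word observed at time $\tau$.

\emph{Regularity.} The cutoff in $\bar a$ is $4$-Lipschitz and vanishes wherever $[x]$ jumps. Hence $\bar a$ is $4\sqrt nG$-Lipschitz in $x$ for each value of the noise. The square root of the density of $\xi$ has derivative of $L^2$ norm $2\pi$ in every unit direction. By joint convexity of $H^2$, condition 1 of Definition~\ref{def:reg} holds with constant $8\pi\sqrt nG$.

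Take $\mathbb Y:=[-3G,3G]^n$. On $\mathbb X\times\mathbb Y$ we have $|f_v|\le23nG^2$. Since $f_v(0;y)=0$ and $f_v\ge x^\top y+\frac12\operatorname{dist}(x,\mathbb X)^2$, we also have
\[
0\le f_v^*(x;y)\le2G\|x-y\|_1+\tfrac12\|x-y\|^2\le23nG^2 .
\]

For condition 3, let $v$ be the exact key, $v'$ any key, and $D:=L_{f_{v'}}-L_{f_v}$. Under $R_{\eta_t}$, let $\delta$ be the probability that $X$ is flagged and let $\sigma:=\mathbb P(v'(c_Y)\ne v(c_Y))$. If the two keys agree at $c_Y$, then $D=0$. If neither $\bar X$ nor $X$ is flagged, then again $D=0$. Indeed, the two potentials have the same value and gradient at unflagged states, and $X$ is the image of such a state, so the conjugates agree at $X$. Each flag is independent of $Y$, and therefore
\[
R_{\eta_t}D^2\le2\delta\sigma\,(92nG^2)^2 .
\]
On the other hand, Lemma~\ref{lem:gap} and~\eqref{eq:grad} give $R_{\eta_t}D\ge\delta\sigma/14$. All three conditions thus hold with the constant $28(92nG^2)^2\le Ck^8\ell^{14}$.

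\emph{Forgetting.} All points of $O^{-1}(Y_s)$ have the same level and the same $u$, $c$ and $\xi$. The next observation has the same law from each of them, and under either rule. On laws concentrated on this set, the filter update is therefore a Markov kernel into $O^{-1}(Y_{s+1})$. At levels $1,\dots,\tau-1$, every row of this kernel gives weight at least $1/2$ to the common outcome of (R2), so the kernel contracts total variation by $1/2$. At levels $\tau+1$ and $0$ all rows are equal. At level $\tau$ the kernel does not expand, and the next level is $\tau+1$. Property 3 follows.
\end{proof}

\subsection{What simulation reveals}
\begin{proof}[Proof of the lower bound]
Choose all keys, codewords and bits independently and uniformly. A call to $h$ reveals nothing because $O$ is known. A call to $a$ can be answered with one call to $S$ and independent noise. We may thus assume that the algorithm makes at most $Q\le k^\tau/20$ calls, all to $S$.

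Let $c_1^*,\dots,c_\tau^*$ be the observed words, and put $c_0^*=0$. The observations $Y_{1:\tau+1}$ are functions of these words and of independent noise. Call $(s,c^*_{s-1})$, $1\le s\le\tau$, the \emph{path nodes}, and let $\zeta^*:=\zeta_{c_\tau^*}$. Given the model and the earlier words, $c_s^*$ is a uniform draw from the codebook of the path node of level $s$. The order of a codebook is irrelevant. Hence we can generate the model and the observations as follows. Draw the $c_s^*$ independently and uniformly from $\calK$. At the path node of level $s$, take a sequence $c^1=c_s^*,c^2,c^3,\dots$ whose later terms are independent and uniform, and let its first $2^\ell$ terms be the codebook. Draw all other data independently.

A draw from $\mu^0$, or from $\nu$ for a good codebook, consists of successive look-ups of a uniform codeword. We realize the $i$th look-up at a path node as follows, as long as no repetition has occurred. With probability $i2^{-\ell}$, decided by an independent coin, it repeats a uniformly chosen word among $c^1,\dots,c^i$. Otherwise it returns $c^{i+1}$.

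\emph{Step 1: an ideal simulator.} On the same probability space, define a second simulator by three changes.
\begin{itemize}
\item At a path node the $i$th look-up always returns $c^{i+1}$, and $\nu$ is always sampled by redrawing, whether or not the codebook is good.
\item A flagged state at a path node is treated as valid if and only if it was returned by an earlier call.
\item If a call would enter a path node by (R1), or would read $\zeta^*$, the origin is returned.
\end{itemize}
The \emph{view} of the algorithm consists of its own randomness, the observations, and the answers received so far. In the ideal run, condition on the view and on the keys. A draw from $\mu^0$ at a path node is then uniform on $\calK\times\calK$. A draw $(c,w)$ from $\nu$ is uniform on $\calK\times\calK_+$, because the accepted word is uniform on $\calK_+-v(c)$. Neither law depends on the key. By induction over the calls, the ideal view is independent of the keys of the path nodes and of $\zeta^*$.

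If $Q=0$, the real and ideal runs coincide. Suppose $Q\ge1$, so that $k^\tau\ge20$. The two runs coincide unless one of the events below occurs in the ideal run. We use that $K\ge64$ and $\ell\ge2$ imply $2^\ell/K^{\ell-1}\le2^{-\ell}$.

\emph{Step 2: four rare events.}
\begin{itemize}
\item[(E1)] A call at level $0$ selects (R1). This has probability at most $Qk^{-\tau}/2\le1/40$.
\item[(E2)] Some path node has a codebook that is not good. A uniform word lies outside $\{1,\dots,K-2\}^\ell$ with probability at most $1/(8k)$. By Chebyshev's inequality, (E2) has probability at most $\tau k2^{-\ell}\le k^\tau2^{-\ell}\le k^{-\tau}\le1/20$.
\item[(E3)] A coin calls for a repetition at one of the look-ups. A redraw is needed with probability at most $\ell/K\le1/32$, so the number of look-ups in one call has second moment at most $5$. Their total number $L$ is independent of the coins. Thus (E3) has probability at most $2^{-\ell}\E L^2\le5Q^22^{-\ell}$.
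\item[(E4)] For some $s$, the word $c_s^*$ is returned as the first component of a pair at the path node of level $s$, or belongs to the codebook of another node of level $s$ that is used by some call. Each call uses at most two nodes. The codebook of a node off the path is independent of everything that precedes its first use. Thus (E4) has probability at most $QK^{-\ell}+2Q\,2^\ell K^{-\ell}\le3Q2^{-\ell}$.
\end{itemize}
Entering a path node of level $s+1\ge2$ by (R1) requires a state of level $s$ that is treated as valid and has $c=c_s^*$. Reading $\zeta^*$ requires the same with $s=\tau$. Outside (E1) and (E4), the third change is therefore never invoked. Outside (E2) and (E3), the first change has no effect, and flagged states returned at path nodes are valid in the real model. The only remaining discrepancy is the following.

\emph{Step 3: forgery.} Let (E5) be the event that the algorithm submits, at a path node, a valid state that no earlier call returned. Fix a call, and suppose that it submits a new flagged pair $(c,w)$ at a path node with key $v$. Validity requires $w-v(c)=c^i$ for some $i\le2^\ell$. There are three kinds of words $c^i$.
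\begin{itemize}
\item[(a)] The word is visible: it is $c^1$, a first component returned earlier, or the second component of an earlier draw from $\mu^0$. Given the view, $v(c)$ is uniform. Each such equality has probability at most $2^{-\ell}$.
\item[(b)] The word is $w'-v(c')$ for an earlier draw $(c',w')\ne(c,w)$ from $\nu$. Equality forces $c\ne c'$ and $v(c)-v(c')=w-w'$. Given the view, this has probability at most $2^{-\ell}$, by pairwise independence.
\item[(c)] The word was rejected in a redraw, or has not been looked up yet. Condition on the view, the keys, and the record of which look-ups were rejected. The word is then uniform on a set of size at least $K^\ell-(K-1)^\ell\ge K^{\ell-1}$. All such words together contribute at most $2^\ell/K^{\ell-1}\le2^{-\ell}$.
\end{itemize}
There are at most $2Q+1$ words of kinds (a) and (b). Summing over the calls, (E5) has probability at most $Q(2Q+2)2^{-\ell}\le4Q^22^{-\ell}$.

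\emph{Step 4: conclusion.} Since $Q^22^{-\ell}\le1/400$, the two runs differ with probability at most
\[
\frac1{40}+\frac1{20}+\frac{12}{400}<\frac14 .
\]
Let $g(x):=\max\{-1,\min\{1,r-G/2\}\}$, which belongs to $\mathcal G$. Then $\pi_{\tau+1}g=2\zeta^*-1$. In the ideal run, $\hat\pi_{\tau+1}g$ is independent of this uniform sign, so it differs from it by at least one with probability at least $1/2$. In the real run this probability is at least $1/4$. Hence the average of $\E|\hat\pi_{\tau+1}g-\pi_{\tau+1}g|^2$ over the models is at least $1/4$, and some model has $d(\hat\pi_{\tau+1},\pi_{\tau+1})\ge1/2$.
\end{proof}

\section{Discussion}
A small class that contains the exact prior-to-posterior maps gives polynomial sample complexity on a fixed horizon. On longer horizons the worst-case cost is $M^{\Theta(t)}$ and becomes exponential in the dimension, for the OTPF and for every other simulation-based filter. The cost is polynomial in the horizon if the class describes the posteriors themselves, through maps from a fixed reference, or if the transition kernel is known.

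These results count simulations and not arithmetic operations, and both filters as stated enumerate $\calF$. An efficient version of~\eqref{eq:ref} for neural networks remains to be found. The hard models are artificial, and their potentials are not strongly convex. Their filters forget only among initial laws that are compatible with the observation, which is weaker than the uniform geometric stability assumed in~\cite{otpf}. We do not know whether the lower bound persists under strong convexity or under that stronger form of stability, nor whether the factor $t$ in Proposition~\ref{prop:ref} is optimal.

\begin{thebibliography}{99}
\bibitem{otpf} M. Al-Jarrah, B. Hosseini, and A. Taghvaei. Optimal transport particle filters. arXiv:2304.00392, 2023.
\bibitem{triangular} M. Al-Jarrah, B. Hosseini, N. Jin, M. Martino, and A. Taghvaei. Error analysis of triangular optimal transport maps for filtering. arXiv:2510.19283, 2025.
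\bibitem{brenier} M. Al-Jarrah, N. Jin, B. Hosseini, and A. Taghvaei. Nonlinear filtering with Brenier optimal transport maps. In \emph{ICML}, 2024.
\bibitem{bellare} M. Bellare and P. Rogaway. The security of triple encryption and a framework for code-based game-playing proofs. In \emph{EUROCRYPT}, 2006.
\bibitem{bengtsson} T. Bengtsson, P. Bickel, and B. Li. Curse-of-dimensionality revisited: Collapse of the particle filter in very large scale systems. In \emph{Probability and Statistics: Essays in Honor of David A. Freedman}. IMS, 2008.
\bibitem{bousquet} O. Bousquet, D. Kane, and S. Moran. The optimal approximation factor in density estimation. In \emph{COLT}, 2019.
\bibitem{boyen} X. Boyen and D. Koller. Tractable inference for complex stochastic processes. In \emph{UAI}, 1998.
\bibitem{delmoral} P. Del Moral and M. Gerber. A perturbation theory for Feynman--Kac models and their particle interpretations. arXiv:2610.21587, 2026.
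\bibitem{divol} V. Divol, J. Niles-Weed, and A.-A. Pooladian. Optimal transport map estimation in general function spaces. arXiv:2212.03722, 2022.
\bibitem{hutter} J.-C. H\"utter and P. Rigollet. Minimax estimation of smooth optimal transport maps. \emph{Annals of Statistics}, 49(2), 2021.
\bibitem{jorgensen} F. J. N. Jorgensen, R. Baptista, F. Hoffmann, and Y. Marzouk. Quantitative Wasserstein propagation of chaos for transport ensemble filters. arXiv:2606.25346, 2026.
\bibitem{orseau} L. Orseau, T. Lattimore, and S. Legg. Soft-Bayes: Prod for mixtures of experts with log-loss. In \emph{ALT}, 2017.
\bibitem{rebeschini} P. Rebeschini and R. van Handel. Can local particle filters beat the curse of dimensionality? \emph{Annals of Applied Probability}, 25(5), 2015.
\bibitem{rouchon} P. Rouchon. Fidelity is a sub-martingale for discrete-time quantum filters. \emph{IEEE Transactions on Automatic Control}, 56(11), 2011.
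\bibitem{spantini} A. Spantini, R. Baptista, and Y. Marzouk. Coupling techniques for nonlinear ensemble filtering. \emph{SIAM Review}, 64(4), 2022.
\bibitem{taghvaei} A. Taghvaei and B. Hosseini. An optimal transport formulation of Bayes' law for nonlinear filtering algorithms. In \emph{IEEE CDC}, 2022.
\bibitem{wang} R. Wang, D. P. Foster, and S. M. Kakade. What are the statistical limits of offline RL with linear function approximation? In \emph{ICLR}, 2021.
\bibitem{weisz} G. Weisz, P. Amortila, and C. Szepesv\'ari. Exponential lower bounds for planning in MDPs with linearly-realizable optimal action-value functions. In \emph{ALT}, 2021.
\end{thebibliography}

\end{document}
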